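\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}

\title{A constant-factor approximation for block-diagonal binary matrix completion at every random sampling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider fitting a partially observed binary matrix by any number of tiles with disjoint rows and disjoint columns. For arbitrary sampling patterns this problem is as hard as minimum multicut, and only a logarithmic approximation ratio is known. We show that the obstruction disappears under random sampling, however sparse. If the matrix is arbitrary and each entry is observed independently with a known probability $p$, then a randomised polynomial-time algorithm finds, with high probability, a tiling whose error on the observed entries is at most an absolute constant times the optimum. The constant does not depend on $p$, on the dimensions or on the number of tiles, and there is no additive term. The same holds for correlation clustering of a complete signed graph with randomly deleted edges. On the whole matrix, the expected error is within a constant factor of the best such tiling, plus a term that decays exponentially in the expected number of observed ones per row and column. The constants, including the exponent of the running time, are large.
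\end{abstract}

\maketitle

\section{Introduction}

\subsection{Binary matrix completion}

In a recommender system we see the entries of a matrix $\mathbf A\in\{0,1\}^{m\times n}$ on a set $\Omega$, and we wish to predict the others. A model for $\mathbf A$ is easy to interpret when it is a sum of \emph{tiles} $\mathbf u\mathbf v^T$ with binary $\mathbf u$ and $\mathbf v$. Each tile then names a group of users and the products they like.

Beckerleg and Thompson \cite{BT} proposed an algorithm for fitting such models and proved two guarantees. First, extending \cite{SJY}, a linear program gives a $2$-approximation to the best single tile, whatever the set $\Omega$. Second, their algorithm recovers a block-diagonal matrix with geometrically decreasing blocks, provided that it is noiseless and fully observed. They ask for an extension of the second result to randomly missing data and noise.

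The first guarantee allows any data but only one tile. The second allows many tiles but only ideal data. We give a guarantee for the block-diagonal model that allows any data, any number of tiles and any rate of random sampling.

\subsection{Block-diagonal tilings}

A \emph{block-diagonal tiling} is a sum $\mathbf X$ of tiles, no two of which share a row or a column. The number of tiles is unrestricted. Write $N=m+n\ge3$ and
\[
\err_\Omega(\mathbf X)=\sum_{(i,j)\in\Omega}(A_{ij}-X_{ij})^2,\qquad
\err(\mathbf X)=\sum_{i,j}(A_{ij}-X_{ij})^2 .
\]
Let $\OPT_\Omega$ and $\OPT$ be the minima of these quantities over all block-diagonal tilings.

The two extreme sampling patterns behave very differently. When every entry is observed, there is a $3$-approximation \cite{CMSY}. When $\Omega$ is arbitrary, minimising $\err_\Omega$ is equivalent to minimum multicut, and the best known ratio is $O(\log N)$ \cite{CGW,DEFI}. The Unique Games Conjecture rules out every constant ratio in that case \cite{CKKRS}.

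Random sampling, the standard model in matrix completion, lies between these extremes. When the sample is sparse it may have almost no short cycles, so the local comparisons used for complete data are unavailable.

\subsection{Our contribution and related work}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomised algorithm, running in expected polynomial time, with the following property. Let $\mathbf A$ be any binary matrix and let $0<p\le1$. Let $\Omega$ contain each entry independently with probability $p$. Given $p$ and the observed entries, the algorithm returns a block-diagonal tiling $\mathbf X$ such that
\[
\err_\Omega(\mathbf X)\le C\cdot\OPT_\Omega
\]
with probability at least $1-N^{-5}$ over $\Omega$ and the algorithm's choices.
\end{theorem}

The benchmark is the best tiling for the sample itself, whose error may be far smaller than $p\cdot\OPT$. The paper has three parts.

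\begin{itemize}
\item We give an algorithm (Section~\ref{sec:alg}), and show that it has a constant ratio on every instance with a certain expansion property (Section~\ref{sec:det}).
\item We show that a random sample of any matrix, at any rate, has this property with high probability (Section~\ref{sec:random}). This is the main new step.
\item We show that the same algorithm predicts the unobserved entries, with $\E\,\err(\mathbf X)=O(\OPT+N/p)$. The additive term cannot be improved in general, but it decays exponentially once every row and column has many observed ones (Section~\ref{sec:rec}).
\end{itemize}

We know of no earlier approximation ratio for this problem that is independent of both $N$ and $p$. Recovery results such as \cite{CJSX} assume a planted structure with large blocks. The authors of \cite{MMV15} allow an arbitrary pattern but assume random noise, and their bound has an additive term $O(N\log^3N)$. Max-norm estimators \cite{FS}, and algorithms that choose their own queries \cite{BCPV}, allow arbitrary data. Their bounds on $\err$ have additive terms of order at least $N/p$. On the observed entries this corresponds to an additive term of order $N$, which says little when each row has a bounded number of observed ones. Random partial information is also the topic of the recent preprint \cite{Rao}. We use nothing from it and make no quantitative comparison with it.

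Several of our tools come from elsewhere. Expansion of the kernel is a known feature of the Erd\H{o}s--R\'enyi graph \cite{BKW,DKLP}. We need a version for sample-dependent subsets of an arbitrary matrix, and obtain it by the method of switchings \cite{MW}. We locate expanding sets by semidefinite programming in the spirit of \cite{MMV12}, and improve them by a linear program in the spirit of \cite{AL,SJY}. Small connected sets are enumerated as in \cite{GLLMW}. Our rounding of a fractional cover is that of \cite{KT}, which is also used for the cluster linear program in \cite{Cao}.

\subsection{Relation to graph-theoretic problems}

Regard the rows and columns as $N$ vertices and the entries as pairs of vertices. An observed one is a \emph{positive edge} and an observed zero is a \emph{negative edge}. A partition of the vertices defines a block-diagonal tiling, and every such tiling arises in this way. The value of $\err_\Omega$ is the \emph{cost} of the partition: the number of positive edges between parts plus the number of negative edges inside parts.

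This is the bipartite form of correlation clustering \cite{BBC}. In the usual form, every pair of distinct vertices is an entry. We call this the \emph{graph case}. Our proofs cover both forms, so Theorems~\ref{thm:main} and~\ref{thm:pred} also hold for a complete signed graph on $N$ vertices whose edges are kept independently with probability $p$.

\section{The algorithm}\label{sec:alg}

The algorithm lists polynomially many candidate sets and uses them to cover the vertices at which the cycles of positive edges branch. What remains is close to a forest and can be solved directly.

\subsection{Hubs, links and regions}\label{sec:hubs}

We first prepare a signed multigraph. Its positive edges form a multigraph $H$.

Suppose that $p\le1/2$, and put $\lambda=-\ln(1-p)$. Replace each observed entry by an independent number of parallel copies, distributed as a Poisson variable of mean $\lambda$ conditioned to be positive. The mean number of copies is $\lambda/p<2$. Edges are counted with multiplicity from now on.

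The \emph{core} of $H$ is its largest subgraph of minimum degree at least two. A \emph{hub} is a vertex $v$ whose degree $\mu(v)$ in the core is at least three. A \emph{link} is a path in the core between two hubs, possibly equal, with no hub in its interior.

If $p>1/2$ we make no copies. In this case every non-isolated vertex of $H$ is a hub, $\mu(v)$ is its degree, and every edge of $H$ is a link.

In both cases the hubs and links form a multigraph with degrees $\mu$, called the \emph{kernel}. For a set $S$ of hubs, its \emph{volume} is $\mu(S)=\sum_{v\in S}\mu(v)$, and $\partial S$ is the number of links with exactly one end in $S$. We call $S$ \emph{connected} if it induces a connected subgraph of the kernel.

A \emph{branch} is a component of the graph obtained from $H$ by deleting the hubs. There are three kinds:
\begin{itemize}
\item a tree attached to a hub by one edge, which we call \emph{pendant};
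\item a tree attached by two edges, which contains the interior of a link;
\item a whole component of $H$, which has at most one cycle.
\end{itemize}
A branch of the first two kinds \emph{belongs to} a set $R$ of hubs if all its neighbours are in $R$. A \emph{region} consists of a set $R$ of hubs and some of the branches that belong to $R$.

For any vertex set $W$, define
\[
\val(W)=\#\{\text{positive edges leaving }W\}+\#\{\text{negative edges inside }W\}.
\]
If $R$ is the set of hubs in $W$, then $\partial R\le\val(W)$. Let $\reg(W)$ be the largest region contained in $W$.

\begin{lemma}\label{lem:reg}
$\val(\reg(W))\le2\,\val(W)$.
\end{lemma}

\begin{proof}
Passing to a subset creates no negative edge inside. An edge between hubs that leaves $\reg(W)$ also leaves $W$. Any other positive edge leaving $\reg(W)$ joins a hub in $W$ to a branch that, together with its neighbours, is not contained in $W$. Some edge incident to that branch therefore leaves $W$, and the branch is attached by at most two edges.
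\end{proof}

We will often count sets of hubs in the following way. Given one root in each component of $S$, run a breadth-first search. For each link-end at a discovered hub, record whether the other end lies in $S$. Thus
\begin{equation}\label{eq:bfs}
S\text{ is determined by its roots and }\mu(S)\text{ bits, of which }\partial S\text{ are zero.}
\end{equation}

\subsection{Finding a large tile}\label{sec:large}

Let $K\ge1000$ be the absolute constant of Lemma~\ref{lem:random} below. Put $\kappa=1/(5K)$ and $\beta=\kappa/8$. Choose positive integers $t$ and $r$ with $(2/3)^t\le\beta$ and $(1-\beta)^r\le\kappa/4$, and set
\[
\theta=\Bigl(\frac{\kappa}{128Kt}\Bigr)^2,\qquad
\eta=\frac{\theta\kappa}{4r},\qquad
L=\frac{2}{\eta}\ln N .
\]

\subsubsection{Locating the tile using a semidefinite program}

For each integer $x$ from $1$ to the total volume, solve the following program to additive accuracy $1$:
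\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\quad&\sum_{\text{links }uv}(1-Z_{uv})+\frac{\theta}{x}\sum_{\text{hubs }u,v}\mu(u)\mu(v)Z_{uv}\\
\text{s.t.}\quad&\mathbf Z\succeq0,\qquad Z_{vv}=1,\qquad Z_{uv}\ge0 .
\end{aligned}
\end{equation}
The second sum is over ordered pairs. For each $r$-tuple of hubs $v_1,\dots,v_r$, form the set
\begin{equation}\label{eq:guess}
\widehat R=\{u: Z_{uv_a}\ge1/2\text{ for some }a\le r\}.
\end{equation}

\subsubsection{Refining the tile using a linear program}

For each pair $(x,\widehat R)$, introduce a variable $y_v\in[0,1]$ for every vertex and solve
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\sum_{uv\text{ positive}}|y_u-y_v|+\sum_{uv\text{ negative}}\max\{0,y_u+y_v-1\}\\
\text{s.t.}\quad&\sum_{v\in\widehat R}\mu(v)(1-y_v)\le\kappa x .
\end{aligned}
\end{equation}
The term for negative edges is the one used in the rank-one program of \cite{BT}. Among the sets $W=\{v:y_v\ge\tau\}$ with $1/2<\tau<3/4$, take one that minimises $\val(W)$. We call $\reg(W)$ a \emph{large candidate}. Its \emph{price} is $\val(\reg(W))$.

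\subsection{Pieces with few cycles}

There are two kinds of \emph{small candidate}:
\begin{itemize}
\item a hub $v$ with its pendant branches;
\item a connected set $S$ of hubs with $\mu(S)\le L$, with all the branches that belong to it.
\end{itemize}
The price of a small candidate is the number of positive edges leaving it. This equals $\mu(v)$ in the first case and $\partial S$ in the second. Negative edges are not included in the price, because the next lemma deals with them.

\begin{lemma}\label{lem:small}
Suppose we are given a signed multigraph and at most $L$ edge-disjoint positive paths or cycles, such that every positive cycle is a union of some of them. Then a partition of at most three times the minimum cost can be found in time $2^L$ times a polynomial.
\end{lemma}

\begin{proof}
First suppose that the positive edges form a forest. For each negative edge $uv$, attach a new leaf to $u$ and require it to be separated from $v$. A partition gives a multicut of the same cost. Conversely, the components left by a multicut give a partition of no greater cost. Minimum multicut in a forest has a polynomial-time $2$-approximation \cite{GVY}.

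In general, try every subset $D$ of the given paths and cycles. Delete one edge from each member of $D$, contract all edges of the others, and solve the resulting forest instance. Let $c$ be the minimum cost. When $D$ consists of the members on which an optimal partition cuts an edge, we have $|D|\le c$, and the forest instance has optimum at most $c$. The result then costs at most $2c+|D|\le3c$.
\end{proof}

\subsection{Statement of algorithm}

One \emph{run} of the algorithm consists of the following steps.

\begin{enumerate}
\item Prepare the multigraph and list all large and small candidates.
\item Find weights $w_U\ge0$ on the candidates that minimise $\sum_Uw_U\,\mathrm{price}(U)$, subject to $\sum_{U\ni v}w_U\ge1$ for every hub $v$.
\item Order the candidates of positive weight by independent exponential variables of rates $w_U$. Put each hub in the \emph{group} of the first candidate containing it.
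\item For each branch with a neighbour, find the first candidate containing one of its neighbours. If that candidate contains the branch, put the branch in its group. Every other branch forms a group by itself.
\item Make the group of each large candidate a single part. Partition every other group using Lemma~\ref{lem:small}.
\end{enumerate}

Lemma~\ref{lem:small} applies in step 5 because a small candidate contains at most $L$ links and a branch contains at most one cycle.

The algorithm performs $\lceil10\log_2N\rceil$ independent runs, and also considers the partition into components of $H$. It keeps the partition with the least $\err_\Omega$. Finally it splits each part into its connected components in $H$, which does not increase $\err_\Omega$.

\subsection{Algorithm complexity}

Each value of $x$ gives at most $N^r$ large candidates. By \eqref{eq:bfs} there are $O(N2^L)$ small candidates. Since $r$ is an absolute constant and $L=O(\log N)$, a run takes time polynomial in the size of the multigraph. The expected running time is therefore polynomial in $N$.

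\section{Approximation bounds}\label{sec:bounds}

Call the prepared multigraph \emph{expanding} if the following holds. For every region $U$ whose set of hubs $R$ is connected, and every $S\subseteq R$ with $\mu(S)\le\mu(R)/K$,
\begin{equation}\label{eq:exp}
\mu(S)\le K\bigl(\val(U)+\partial S+\ln N\bigr).
\end{equation}
Informally, in a region that would make a good tile, a small share of the kernel cannot be cut off cheaply unless its volume is logarithmic.

\subsection{Expanding instances}\label{sec:det}

We first show that the algorithm finds most of every large cheap region.

\begin{lemma}\label{lem:find}
Suppose that the multigraph is expanding. Let $U$ be a region with connected hub set $R$, and put $j=\val(U)$ and $x=\mu(R)$. If $j+\ln N\le\eta x$, then some large candidate $U'$ satisfies
\[
\val(U')\le8j\qquad\text{and}\qquad\mu(R\setminus U')\le x/K .
\]
\end{lemma}

\begin{proof}
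Let $\mathbf Z$ be the solution of \eqref{eq:sdp} for this $x$. Setting to zero all entries between $R$ and its complement preserves feasibility. It increases the first sum by at most $\partial R\le j$. Hence
\begin{equation}\label{eq:cross}
\frac{2\theta}{x}\sum_{u\in R,\,v\notin R}\mu(u)\mu(v)Z_{uv}\le j+1\le\eta x .
\end{equation}
Setting, in addition, all entries within $R$ to one also preserves feasibility. Hence
\begin{equation}\label{eq:inside}
\sum_{\text{links }uv\text{ within }R}(1-Z_{uv})\le j+1+\theta x\le2\theta x .
\end{equation}

Call $v\in R$ \emph{lonely} if $\mu(\{u\in R:Z_{uv}\ge1/2\})<\beta x$. We claim that the lonely hubs have volume less than $\kappa x/2$. Suppose otherwise.

Write $\mathbf Z$ as the Gram matrix of unit vectors, and split $R$ into cells by $t$ independent random hyperplanes through the origin. One hyperplane separates $u$ from $v$ with probability $\arccos(Z_{uv})/\pi$ \cite{GW}. This is at most $\sqrt{1-Z_{uv}}$, and it exceeds $1/3$ when $Z_{uv}<1/2$.

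There are at most $x/2$ links within $R$. By \eqref{eq:inside} and Cauchy--Schwarz, the expected number that join different cells is at most $t\sqrt\theta\,x$. So with probability at least $3/4$ this number is at most $4t\sqrt\theta\,x$.

The cell of a lonely hub has expected volume at most $\beta x+(2/3)^tx\le2\beta x$. With probability at least $1/2$ its volume is therefore at most $\kappa x/2$. It follows that, with probability at least $1/3$, cells of volume at most $\kappa x/2$ contain at least a quarter of the lonely volume.

Both events hold for some choice of hyperplanes. For this choice, some union $S$ of cells satisfies
\[
\frac{\kappa x}{8}\le\mu(S)\le\frac{5\kappa x}{8},\qquad
\partial S\le j+4t\sqrt\theta\,x .
\]
Now \eqref{eq:exp} gives $\kappa/8\le K(2\eta+4t\sqrt\theta)\le\kappa/16$, a contradiction. This proves the claim.

Draw $v_1,\dots,v_r$ independently from $R$ with probabilities proportional to $\mu$, and form $\widehat R$ as in \eqref{eq:guess}. By the claim,
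\[
\E\,\mu(R\setminus\widehat R)\le\frac{\kappa x}{2}+(1-\beta)^rx\le\frac{3\kappa x}{4}.
\]
By \eqref{eq:cross},
\[
\E\,\mu(\widehat R\setminus R)\le\frac{2r}{x}\sum_{u\in R,\,v\notin R}\mu(u)\mu(v)Z_{uv}\le\frac{r\eta x}{\theta}=\frac{\kappa x}{4}.
\]
So for some tuple the symmetric difference of $R$ and $\widehat R$ has volume at most $\kappa x$.

For this $\widehat R$, the indicator of $U$ is feasible in \eqref{eq:lp} and has value $j$. Let $y$ be the computed optimum and take $\tau$ uniformly in $(1/2,3/4)$. A positive edge $uv$ leaves $W$ with probability at most $4|y_u-y_v|$. A negative edge lies inside $W$ with probability at most $2\max\{0,y_u+y_v-1\}$. The chosen $W$ therefore has $\val(W)\le4j$.

Every vertex outside $W$ has $1-y_v>1/4$, so $\mu(\widehat R\setminus W)\le4\kappa x$. Thus $\mu(R\setminus W)\le5\kappa x=x/K$. By Lemma~\ref{lem:reg}, $U'=\reg(W)$ has the required properties.
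\end{proof}

\begin{proposition}\label{prop:det}
Suppose that the multigraph is expanding, and let $\opt$ be the minimum cost of a partition of it. Then steps 2--5 produce a partition of expected cost at most $(67+16/\eta)\,\opt$.
\end{proposition}

\begin{proof}
We first exhibit a cheap cover. Take an optimal partition whose parts are connected in $H$. Consider a part $W$ whose set of hubs $R$ is nonempty. A path between two hubs is a concatenation of links, so $R$ is connected. Put $U=\reg(W)$ and $j=\val(U)$.

Case (i): $j+\ln N>\eta\mu(R)$. Put $S=R$.

Case (ii): $j+\ln N\le\eta\mu(R)$. Add the candidate $U'$ of Lemma~\ref{lem:find} to the cover, and put $S=R\setminus U'$. Then $\partial S\le\partial R+\val(U')\le9j$, and \eqref{eq:exp} gives $\mu(S)\le K(10j+\ln N)$.

In both cases it remains to cover a set $S$ with
\[
\partial S\le9j,\qquad\mu(S)\le(j+\ln N)/\eta .
\]
If $j\ge\ln N$, cover each hub of $S$ separately, at total price $\mu(S)\le2j/\eta$. Otherwise $\mu(S)\le L$, and we cover each component of $S$ by a small candidate, at total price $\partial S\le9j\le2j/\eta$.

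The values $\val(W)$ of the parts sum to at most $2\,\opt$. By Lemma~\ref{lem:reg}, the values $j$ sum to at most $4\,\opt$. The optimum $P$ in step 2 is therefore at most $4(8+2/\eta)\,\opt$.

We now analyse the rounding. Call an edge between hubs, or an attached branch together with its attaching edges, a \emph{piece}. Say that a candidate \emph{touches} a piece if it contains one of the hubs of that piece. The candidates touching a given piece have total weight at least one. So any one of them, say $U$, comes first with probability at most $w_U$.

If the first candidate contains the whole piece, then the piece lies within one group. Otherwise at most two edges of the piece join different groups, and at least one edge of the piece leaves that candidate. The expected number of positive edges between groups is thus at most
\[
2\sum_Uw_U\cdot\#\{\text{positive edges leaving }U\}.
\]
Similarly, a given vertex joins the group of $U$ with probability at most $w_U$. So each negative edge inside a large candidate $U$ lies inside the group of $U$ with probability at most $w_U$. These two contributions total at most $2P$.

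The remaining groups are disjoint, so their optimal costs sum to at most $\opt$. By Lemma~\ref{lem:small} they contribute at most $3\,\opt$. The expected cost is at most $2P+3\,\opt$.
\end{proof}

\subsection{Random samples are expanding}\label{sec:random}

Suppose that a small set $S$ violates \eqref{eq:exp}. Then there are many ways to rewire the sample so as to join $S$ to the rest of its region. The new edges may be of either sign, and we have no control over the signs because $\mathbf A$ is arbitrary. However, the region had few negative edges to begin with, so the new edges can be recognised in either case. The rewiring can therefore be undone from a short description, which shows that the original sample was unlikely.

\begin{lemma}\label{lem:random}
If $K$ is a sufficiently large absolute constant, then for every $\mathbf A$ and every $p$ the prepared multigraph is expanding with probability at least $1-N^{-10}$.
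\end{lemma}

\begin{proof}
Fix integers $s>K\ln N$ and $x\ge Ks$. Put $j=\lfloor s/K\rfloor\ge1$ and $\rho=x/s$. Call a sample \emph{bad} if it has a region $U$ with connected hub set $R$, and a set $S\subset R$, such that
\[
\mu(R)=x,\qquad\mu(S)=s,\qquad\val(U)+\partial S\le j .
\]
A sample that is not expanding is bad for some $(s,x)$. For each bad sample fix such $U$ and $S$, and put $T=R\setminus S$. Then $\partial T\le j$.

We will prove that
\begin{equation}\label{eq:bad}
\Pr(\text{bad})\le N B^3\,C_0^{\,s}\rho^{-s/7},
\qquad
B=\sum_{a\le j}\binom{2x}{a}\le(2eK\rho)^{s/K},
\end{equation}
where $C_0$ is an absolute constant that does not depend on $K$. Since $N\le e^{s/K}$ and $\rho\ge K$, the right-hand side is at most $\rho^{-s/16}$ when $K$ is large. Summing over $x\ge Ks$ and $s>K\ln N$ then gives at most $N^{-10}$.

\medskip
\noindent\textbf{Case (i): $p\le1/2$.}
The multiplicities of all the entries are independent Poisson variables of mean $\lambda$. List the copies in random order and condition on their number. The sample is then a uniformly random sequence of entries. We identify each edge with its position in this sequence.

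\smallskip
\emph{Marked edges.}
On each link we mark one edge, which is the first or second edge from one end of the link. The endpoint of the marked edge on the side of that end is its \emph{near} endpoint. The other is its \emph{far} endpoint.

In the graph case we mark a first edge. In the matrix case we require the near endpoint to be a row. If an end of the link is a row, we mark the first edge from that end. Otherwise we mark a second edge.

\smallskip
\emph{Protected links.}
Choose a spanning forest $F$ of the kernel that contains a spanning tree of $R$. Choose a root $v_0\in R$. Call a hub of $R$ \emph{important} if it is $v_0$ or is incident to a positive edge leaving $U$. There are at most $j+1\le2j$ important hubs.

Any given link can be kept in the core by retaining $F$ and at most two further links. Indeed, a link that is not a bridge lies on a fundamental cycle of $F$. A bridge has a fundamental cycle on each side, because the kernel has no leaves. Apply this to three link-ends at each important hub. We obtain at most $12j$ \emph{protected} links with the following property: every important hub remains a hub in any multigraph that contains the links of $F$ and the protected links.

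\smallskip
\emph{Switchings.}
Call a link \emph{free} if it lies inside $U$, is not in $F$ and is not protected. At least $(s-j)/2$ links have both ends in $S$. At most $|S|\le s/3$ of them are in $F$, and at most $j$ do not lie inside $U$. The number of free links within $S$ is therefore at least
\[
s/6-14j\ge i:=\lceil s/7\rceil .
\]
In the same way, the number of free links within $T$ is at least $(x-s)/6-14j\ge x/7$.

Fix $i$ free links within $S$ and pair them with distinct free links within $T$. There are at least $(x/7-i)^i\ge(x/8)^i$ choices. In each pair, exchange the far endpoints of the two marked edges. The result is a valid sequence of entries. In the matrix case this is because we exchanged two columns. In the graph case it is because the two links have no vertex in common. We call the $2i$ altered edges \emph{new}. Their signs are determined by $\mathbf A$.

Let $H'$ be the positive multigraph of the switched sample. Let $H^+$ be $H'$ together with the new negative edges. The exchanges take place inside the core of $H$ and preserve all degrees. Hence $H^+$ has the same hubs as $H$, with the same values of $\mu$. Since $H'\subseteq H^+$, every hub of $H'$ is a hub of $H$, and its core degree has not increased.

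Let $R'$ be the set of hubs of $H'$ that lie in $U$. It contains all the important hubs. Two members of $R'$ are joined by a path along the spanning tree of $R$. This path lies in the core of $H'$, and the hubs on it are in $R'$. So $R'$ is connected in the kernel of $H'$. It has volume at most $x$, and at most $j$ links leave it.

Moreover, $U$ is a region of $H'$. Every vertex of $U$ is still connected to $v_0$ in $H'$. The positive edges leaving $U$ are unchanged, and each starts at an important hub. So a branch of $H'$ that meets $U$ lies inside $U$ and belongs to $R'$.

\smallskip
\emph{Undoing a switching.}
Given the switched sample, we recover the switching and the original sample in four steps.

\begin{enumerate}
\item Specify $v_0$, and then specify $R'$ by \eqref{eq:bfs}. There are at most $NB$ choices.

\item Let $\overline U$ consist of $R'$ and all the branches of $H'$ that belong to it. The set $U$ is obtained from $\overline U$ by removing at most $j$ branches, and it contains at most $j+2i$ negative edges. Scan the negative edges inside $\overline U$ in order, skipping any that meets a branch already declared removed. For each other edge, record one of three symbols: it lies inside $U$, the branch of its first endpoint is removed, or the branch of its second endpoint is removed. At most $2j+2i$ symbols are recorded, and they determine the negative edges inside $U$. Specify which of these edges are new. There are at most $3^{2j+2i}2^{j+2i}$ choices, and $H^+$ is now known.

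\item In the kernel of $H^+$, the set $R$ is connected and has volume $x$, and at most $j$ links leave it. Specify $R$ by \eqref{eq:bfs}. The spanning tree of $R$ is intact and at most $j$ of its links leave $S$, so $S$ has at most $j$ components. Specify their roots in $R$, and then specify $S$ by \eqref{eq:bfs}. There are at most $B^2\,2^s$ choices.

\item Each new edge lies on a link of $H^+$ with an end in $S$, and is among the first two or last two edges of that link. There are at most $4s$ such edges. Specify the new edges, their near endpoints and their pairing. There are at most $2^{4s}2^{2i}s^i$ choices.
\end{enumerate}

Exchanging the far endpoints again restores the original sample. So each sequence arises from at most $NB^3C_1^{\,s}s^i$ pairs consisting of a bad sample and a switching, where $C_1$ is absolute. Each bad sample has at least $(x/8)^i$ switchings. All sequences are equally likely, and $i\ge s/7$, so \eqref{eq:bad} follows.

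\medskip
\noindent\textbf{Case (ii): $p>1/2$.}
Here $U=R$ and the links are the edges of $H$. The set $S$ spans at least $s/3$ edges, and $T$ spans at least $x/3$. The number of entries between $S$ and $T$ is at least twice the geometric mean of these two numbers. In the matrix case, if $S$ has $a$ rows and $b$ columns and $T$ has $a'$ rows and $b'$ columns, this follows from $ab'+a'b\ge2\sqrt{ab\,a'b'}$. In the graph case it follows because $S$ spans at most $|S|^2/2$ edges, and likewise for $T$.

At most $j$ of these entries are observed, so at least $\sqrt{sx}/2$ are not. Add any $s$ of the unobserved ones to $\Omega$. There are at least $(\sqrt\rho/2)^s$ choices. Since $p>1/2$, none of them decreases the probability of the sample.

In the new sample, $R$ is connected and has volume at most $2x$, and at most $j$ positive edges leave it. The set $S$ has at most $j$ components and volume at most $2s$. By \eqref{eq:bfs} there are at most $NB^2\,2^{2s}$ possibilities for $(R,S)$. At most $s+j\le2s$ observed entries join $S$ to $T$, and there are at most $2^{2s}$ ways to say which were added. Hence
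\[
\Pr(\text{bad})\le NB^2\,2^{5s}\rho^{-s/2},
\]
which implies \eqref{eq:bad}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $C_2=67+16/\eta$ and condition on $\Omega$. If $\OPT_\Omega=0$, the partition into components of $H$ has cost zero. So suppose that $\OPT_\Omega>0$.

Each observed entry has at least one copy, and fewer than two on average. Hence $\err_\Omega$ is at most the cost in the multigraph, and $\E[\opt\mid\Omega]\le2\,\OPT_\Omega$. By Proposition~\ref{prop:det} and Markov's inequality, the probability that a run has an expanding multigraph and yet returns $\err_\Omega>4C_2\,\OPT_\Omega$ is at most $1/2$.

The runs are independent given $\Omega$, so this happens in all of them with probability at most $N^{-10}$. By Lemma~\ref{lem:random}, the unconditional probability that some run has a non-expanding multigraph is at most $\lceil10\log_2N\rceil N^{-10}$. The sum of these two probabilities is at most $N^{-5}$. This proves the theorem with $C=4C_2$. \qed

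\section{Recovery guarantees}\label{sec:rec}

We now turn to the unobserved entries. Let $d_v$ be the number of ones of $\mathbf A$ in the row or column $v$. We identify a partition with its tiling. The first step is to compare two partitions vertex by vertex.

\begin{lemma}\label{lem:align}
For any partitions $\mathcal P$ and $\mathcal Q$, there is a vertex set $M$ with
\[
\sum_{v\in M}d_v\le8\bigl(\err(\mathcal P)+\err(\mathcal Q)\bigr)
\]
such that $\mathcal P$ and $\mathcal Q$ induce the same partition outside $M$.
\end{lemma}

\begin{proof}
Let $e(T)$ be the number of entries within a vertex set $T$. Suppose that $T\subseteq S$ and $0<e(T)\le e(S)/2$. We claim that at least $\frac23e(T)$ entries join $T$ to $S\setminus T$.

In the matrix case, let $T$ contain fractions $a$ and $b$ of the rows and columns of $S$. Since $ab\le1/2$, we have $a+b-2ab\ge(2\sqrt2-2)ab$, which proves the claim. In the graph case, $|S|-|T|\ge(|T|-1)/3$, since otherwise $e(S)<\frac{16}{9}e(T)$. This again proves the claim.

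A \emph{cell} is a nonempty intersection of a part of $\mathcal P$ with a part of $\mathcal Q$. Call it \emph{major} if it contains more than half of the entries of each of these two parts. Each part contains at most one major cell. Let $M$ be the union of the other cells. The two partitions then agree outside $M$.

Put $c=\err(\mathcal P)+\err(\mathcal Q)$. An entry that joins two cells of the same part is an error of one of the partitions, and it is incident to two cells. By the claim, the cells in $M$ contain at most $3c$ entries in total. A one of $\mathbf A$ incident to $M$ either lies within such a cell or is an error of one of the partitions. Thus $\sum_{v\in M}d_v\le2(3c+c)$.
\end{proof}

\begin{theorem}\label{thm:pred}
In the setting of Theorem~\ref{thm:main}, there is an absolute constant $C'$ such that the output satisfies
\[
\E\,\err(\mathbf X)\le C'\Bigl(\OPT+\frac1p\sum_ve^{-pd_v/64}\Bigr)\le C'\Bigl(\OPT+\frac Np\Bigr).
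\]
\end{theorem}

\begin{proof}
Fix a partition $\mathcal Q$ with $\err(\mathcal Q)=\OPT$. For each partition $\mathcal P$, let $M(\mathcal P)$ be the set given by Lemma~\ref{lem:align}.

A \emph{code} of $\mathcal P$ consists of $M(\mathcal P)$ and an instruction for each of its vertices. The instruction either declares the vertex a root, or points along a one of $\mathbf A$ to another vertex of the same part. We require one root in each part contained in $M(\mathcal P)$, and none elsewhere. We also require that following pointers always leads to a root or to a vertex outside $M(\mathcal P)$. Together with $\mathcal Q$, a code determines $\mathcal P$.

The parts of the output are connected in $H$. By breadth-first search, the output has a code all of whose pointers are observed entries. Let $D$ be the maximum of $\frac p4\err(\mathcal P)-\err_\Omega(\mathcal P)$ over all partitions with such a code.

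The pointers of a code are distinct entries, and none is an error of $\mathcal P$. So the event that they are observed is independent of $\err_\Omega(\mathcal P)$. Also
\[
\E\,e^{-\err_\Omega(\mathcal P)}=\bigl(1-p(1-1/e)\bigr)^{\err(\mathcal P)}\le e^{-p\,\err(\mathcal P)/2}.
\]
Summing over codes and using Lemma~\ref{lem:align}, we obtain
\[
\E\,e^{D}\le\sum_{\text{codes}}p^{\#\text{pointers}}e^{-p\,\err(\mathcal P)/4}
\le e^{p\,\OPT/4}\prod_v\Bigl(1+(1+pd_v)e^{-pd_v/32}\Bigr).
\]
Jensen's inequality now gives
\begin{equation}\label{eq:gen}
\E\,\err(\mathbf X)\le\frac4p\,\E\,\err_\Omega(\mathbf X)+\OPT+\frac4p\sum_v(1+pd_v)e^{-pd_v/32}.
\end{equation}
The last term is acceptable because $(1+y)e^{-y/32}\le64e^{-y/64}$ for $y\ge0$.

If $\OPT=0$, then $\err_\Omega(\mathbf X)=0$ and we are done. Otherwise, Theorem~\ref{thm:main} and the inequality $\E\,\OPT_\Omega\le p\,\OPT$ give
\[
\E\,\err_\Omega(\mathbf X)\le Cp\,\OPT+N^{-3}.
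\]
If $p\ge1/N$, then $N^{-3}\le p\,\OPT$. If $p<1/N$, then $N^{-3}\le\sum_ve^{-pd_v/64}$. Substituting into \eqref{eq:gen} completes the proof.
\end{proof}

In particular, suppose that $pd_v\ge256\ln N$ for every $v$. Then the additive term is $O(N^{-2})$. If $\mathbf A$ is obtained from a block-diagonal matrix by changing any $E$ entries before sampling, the output differs from that matrix in $O(E+N^{-2})$ entries on average. No relation between the block sizes is needed.

Up to the constant in the exponent, the additive term is unavoidable, even without noise.

\begin{proposition}
Let $p\le1/2$, let $d\ge1/p$ be an integer, and let $2d$ divide $n$. For every estimator there is an $n\times n$ block-diagonal tiling $\mathbf A$, with $d_v=d$ for all $v$, on which the expected error is at least $(n/p)e^{-8pd}$.
\end{proposition}

\begin{proof}
Split the rows and the columns into corresponding groups of size $2d$. Split each column group into two halves, and each row group into $d$ pairs. Independently for each pair, assign its two rows to the two halves in random order. This defines a block-diagonal tiling with $d\times d$ tiles.

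The order of a pair affects exactly $4d$ entries. With probability $(1-p)^{4d}\ge e^{-8pd}$ none of them is observed. In that event any binary estimate makes $2d$ errors on them on average. There are $n/2$ pairs, so the average error is at least $nd\,e^{-8pd}$.
\end{proof}

Taking $d=\lceil1/p\rceil$ shows that the term $N/p$ is optimal up to a constant factor.

\section{Conclusion and future directions}

Under independent uniform sampling, fitting a block-diagonal tiling to an arbitrary binary matrix has a constant approximation ratio at every sampling rate. The same is true of correlation clustering. The logarithmic loss inherited from multicut is therefore tied to the sampling pattern, and is not caused by the amount of missing data.

The algorithm is not practical, and we report no experiments. It would be valuable to find a fast method with a small ratio, and to decide whether the best ratio for complete data can be matched at every rate. Our analysis also uses the disjointness of both rows and columns. Tiles that share columns, which the algorithm of \cite{BT} permits, are not covered.

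\end{document}
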